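# The Holonomy of Nonholonomic Learning: Output Scales in Blind Source Separation

Claude

*Autonomous unpublished manuscript*

The nonholonomic algorithm of Amari, Chen, and Cichocki moves the demixing matrix orthogonally to the directions that only rescale the outputs. A nonholonomic constraint has holonomy, however, so fluctuations around a solution can rescale the outputs all the same. This article asks which scales the algorithm chooses in the long run. We consider a small constant step size, a power-law activation function, and bounded i.i.d. sources that satisfy the classical stability condition. The algorithm starts at a separating matrix. We derive a closed equation for the output gains and use it far beyond the usual horizon of slow-drift approximations. For two sources, one explicit number $\Gamma$ decides the outcome, apart from borderline cases. If $\Gamma<1$, then with high probability the crosstalk tends to zero although the step size $\eta$ is constant. The gains follow power laws, and one of them may diverge. If $\Gamma>1$, the algorithm leaves a fixed neighborhood of the separating matrices after $\eta^{-2\Gamma/(\Gamma-1)+o(1)}$ steps. For three or more sources, an explicit sufficient condition ensures that the effective step sizes decay like $t^{-1/2}$, with constants independent of $\eta$ and of the initial gains.

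## 1 Introduction

Independent sources can be recovered from their linear mixtures only up to order and scale. Most on-line algorithms settle the scales by prescribing the magnitudes of the outputs. Amari, Chen, and Cichocki (2000) proposed to leave them free, requiring only that each change $dW$ of the demixing matrix make the diagonal of $dW\,W^{-1}$ vanish. They proved that this constraint is nonholonomic and gave conditions under which the class of separating matrices is stable for the averaged dynamics. The rule remains in use in on-line speech separation (Kim, 2010; Merah & Ghecham, 2026).

The constraint was designed to suppress motion along the class of separating matrices. But nonholonomicity means that a small closed loop transverse to this class produces a displacement along it, and an on-line algorithm makes such loops all the time. Where do they take the scales? The question bears on separation itself, because the scales multiply the step size.

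We answer it for the activation functions $|y|^{r-1}\operatorname{sgn}y$, under the assumptions of section 2. Section 3 derives an equation for the gains, and section 4 shows when the algorithm follows it over unbounded times. Section 5 draws the consequences. The result for two sources is complete except for borderline cases. For more sources we treat a regime in which the gains remain comparable.

Section 6 gives three examples, each satisfying the classical stability condition. With the cubic activation, a binary and a uniform source are recovered with gains $t^{-25/168+o(1)}$ and $t^{-17/168+o(1)}$. For another pair of subgaussian sources, the demixing matrix diverges. With the sign activation and two sufficiently intermittent sources, the crosstalk reaches a level independent of $\eta$ in a time polynomial in $1/\eta$.

## 2 Review of the Algorithm and of Existing Analyses

Let $x(t)=As(t)$ with $A$ a nonsingular $n\times n$ matrix, and let $y(t)=W(t)x(t)$. The nonholonomic algorithm is

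$$W(t+1)=\bigl(I-\eta F[y(t)]\bigr)W(t),\qquad F_{ii}=0,\quad F_{ij}=\varphi(y_i)y_j\quad(i\ne j).\tag{2.1}$$

We take $\varphi(y)=|y|^{r-1}\operatorname{sgn}y$ with $r\ge1$, $r\neq2$. Put

$$h_i=E[\varphi(s_i)s_i],\qquad k_i=\frac{d}{da}E[\varphi(s_i+a)]\Big|_{a=0},\qquad m_i=E[\varphi(s_i)^2].$$

The following assumptions hold throughout.

**(A1)** The vectors $s(t)$ are i.i.d. Their components are independent and bounded, with $E[s_i]=E[\varphi(s_i)]=0$ and $E[s_i^2]=1$. If $r<2$, each $s_i$ has a Lipschitz density in a neighborhood of zero.

**(A2)** $k_ik_j>h_ih_j$ for all $i\ne j$.

Assumption A2 is the classical local stability condition (Amari, Chen, & Cichocki, 1997, 2000). The long-run behavior will depend on the indices

$$\nu_i=\frac{m_i}{h_ik_i},\qquad \gamma_i=\frac{4-r}{r}\,(1-\nu_i).\tag{2.2}$$

Write

$$WA=\Lambda(I+U),\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad u_{ii}=0.$$

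We call the $\lambda_i$ the *gains* and $U$ the *crosstalk*. After relabeling the sources and changing their signs, we may take the initial gains to be positive, and we set $\theta_i=\log\lambda_i$. Let $d_i=\sqrt{h_i/k_i}$, so that A2 reads $d_id_j<1$. We use the norm $|U|=\max|u_{ij}|/d_i$, with $|U|=\infty$ if a diagonal entry of $WA$ vanishes. Vectors carry the maximum norm.

In the theorems, $\theta(0)$ is fixed, $|U(0)|\le\sqrt\eta$, and $\eta$ is sufficiently small. Positive constants $c,C$, and those implied by $O$ and $\asymp$, never depend on $\eta$ or $t$.

Earlier work on source separation removes the scales from the analysis. The steady-state theory of Cardoso and Laheld (1996) concerns isolated equilibria. Akuzawa and Murata (2000) observed that two zero-diagonal steps need not compose to a zero-diagonal step, and worked with a scale-invariant cost on the quotient space. The minimal distortion principle fixes the scales by an additional rule (Matsuoka & Nakashima, 2001). We know of no analysis of the scales produced by equation 2.1 itself.

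The closest general results concern noise-induced motion along a manifold of equilibria. Katzenberger (1991) identified the limiting motion, and Li, Wang, and Arora (2022) developed this theory for stochastic gradient descent. Their approximation covers $O(\eta^{-2})$ steps in a compact set. The phenomena studied here occur later, after the gains have left every compact set, and sometimes after the ratio of the transverse relaxation rates has diverged.

Drift along symmetry orbits has also been analyzed through functions that are conserved by the flow of every sample gradient (Ziyin, Wang, Li, & Wu, 2024; Liu, 2026). Our constraint supplies one such function, $\det W$, which says nothing about the ratios of the gains. Finally, the idea that a drifting scale can lower the effective step size is known from batch normalization (Arora, Li, & Lyu, 2019). Here several scales compete, and the effective step size can also rise.

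## 3 Derivation of the Gain Equation

The mechanism is easiest to see for $n=2$. Along a smooth curve on which $dW\,W^{-1}$ has zero diagonal,

$$d\theta_1=\frac{u_{21}\,du_{12}}{1-u_{12}u_{21}},\qquad d\theta_2=\frac{u_{12}\,du_{21}}{1-u_{12}u_{21}}.$$

By Green's theorem, a counterclockwise loop in the $(u_{12},u_{21})$ plane transfers the amount $\iint(1-u_{12}u_{21})^{-2}du_{12}\,du_{21}$ from $\theta_1$ to $\theta_2$. We must therefore find the mean rate at which the crosstalk sweeps out area. Such rates are familiar in nonequilibrium physics (Tomita & Tomita, 1974).

For general $n$, let $z=(I+U)s$, and define for $i\ne j$

$$f_{ij}=\varphi(z_i)z_j,\qquad \varepsilon_{ij}=\eta\lambda_i^{r-2}\lambda_j^2,\qquad K_{ij}=\varepsilon_{ij}f_{ij},\qquad K_{ii}=0.$$

The $\varepsilon_{ij}$ are the *effective step sizes*. One step of equation 2.1 replaces $\Lambda(I+U)$ by $\Lambda(I-K)(I+U)$. With $D_i=1-(KU)_{ii}$, the increments are exactly

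$$\Delta\theta_i=\log D_i,\qquad \Delta u_{ij}=\frac{-K_{ij}-(KU)_{ij}+u_{ij}(KU)_{ii}}{D_i}.\tag{3.1}$$

Let $E_t$ denote expectation given the past up to $W(t)$. Put $\kappa=1$ if $r<2$, and $\kappa=\min(1,r-2)$ otherwise.

**Lemma 1.** *Let $L_{ij}=k_i(u_{ij}+d_i^2u_{ji})$. For small $|U|$,*

$$E_tf_{ij}=L_{ij}+O(|U|^{1+\kappa}),\qquad E_tf_{ij}^2=m_i+O(|U|),\qquad E_tf_{ij}f_{ji}=h_ih_j+O(|U|).$$

**Proof.** The function $\bar\varphi(a)=E\varphi(s_i+a)$ equals $k_ia+O(|a|^{1+\kappa})$. For $r>2$, this follows from the Hölder continuity of $\varphi'$. For $r<2$, split $\varphi$ into a smooth function and a function $\varphi_0$ of bounded variation supported near zero. If $p_i$ is the density, the contribution of $\varphi_0$ to $\bar\varphi'(a)$ is $\int p_i(y-a)\,d\varphi_0(y)$, which is Lipschitz for small $a$.

Since $\varphi$ is monotone, $E|\varphi(s_i+a)-\varphi(s_i)|=|\bar\varphi(a)|=O(|a|)$. Write $z_i=s_i+a$ and $z_j=u_{ji}s_i+a'$, where $(a,a')$ is independent of $s_i$ and $a=O(|U|)$. Then

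$$E_tf_{ij}=E_t[\bar\varphi(a)a']+h_iu_{ji}+O(|U|^2),\qquad E_t[aa']=u_{ij}+O(|U|^2),$$

which gives the first formula. The others follow from boundedness and $E_t|f_{ij}-\varphi(s_i)s_j|=O(|U|)$. ∎

Define

$$w_{ij}=\frac{k_i\varepsilon_{ij}}{k_i\varepsilon_{ij}+k_j\varepsilon_{ji}}=\frac{k_i\lambda_i^{r-4}}{k_i\lambda_i^{r-4}+k_j\lambda_j^{r-4}},\qquad c_{ij}=w_{ij}\Bigl(1-\frac{\nu_i}2\Bigr)+w_{ji}\frac{\nu_j}2.\tag{3.2}$$

Then $w_{ij}+w_{ji}=c_{ij}+c_{ji}=1$. The *gain equation*, in the slow time $\tau=\eta^2t$, is

$$\frac{d\theta_i}{d\tau}=b_i(\theta),\qquad b_i(\theta)=-\sum_{j\ne i}h_ih_j\,e^{r(\theta_i+\theta_j)}\,c_{ij}(\theta).\tag{3.3}$$

To obtain it, we use the perturbed test function method (Kushner & Yin, 2003). With $\ell_{ij}=\log(1-u_{ij}u_{ji})$, put

$$\psi_i=\theta_i+\sum_{j\ne i}\Bigl(w_{ij}\ell_{ij}-\tfrac12w_{ij}d_i^2u_{ji}^2+\tfrac12w_{ji}d_j^2u_{ij}^2\Bigr),\qquad V=\tfrac12\sum_{i\ne j}w_{ji}d_j^2u_{ij}^2.$$

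Both $\psi-\theta$ and $V$ are $O(|U|^2)$, uniformly in the gains. Finally, let

$$\varepsilon=\max\varepsilon_{ij},\qquad \mu=\min\varepsilon_{ij},\qquad H=|U|^2+\varepsilon.$$

**Lemma 2.** *Suppose that $n=2$, or that the ratios $\lambda_i/\lambda_j$ are bounded by a fixed constant. For sufficiently small $H$,*

$$E_t\Delta\psi=\eta^2b(\theta)+O(\mu H^{1+\kappa/2}),\tag{3.4}$$

$$E_t\Delta V\le-c\mu H+C\mu\varepsilon,\qquad |\Delta\psi|+|\Delta V|\le C\mu H^{1/2}.\tag{3.5}$$

*For $n=2$, the constants do not depend on the gains.*

The errors carry the smallest effective step size $\mu$ as a factor. This is what will allow two gains to move arbitrarily far apart.

**Proof.** Call a quantity *negligible* if it is $O(\mu H^{1/2})$ and its conditional mean is $O(\mu H^{1+\kappa/2})$. Write $\simeq$ for equality up to a negligible term.

Let $\omega_{ij}=\varepsilon_{ij}\varepsilon_{ji}/(k_i\varepsilon_{ij}+k_j\varepsilon_{ji})$. In both cases of the lemma, the effective step sizes within one row are comparable, and

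$$w_{ji}\varepsilon_{ij}=k_j\omega_{ij}\asymp\mu,\qquad w_{ij}w_{ji}\,\varepsilon=O(\mu).\tag{3.6}$$

The weight $w_{ij}$ is a logistic function of an affine function of $\theta$, and $\Delta\theta=O(\varepsilon|U|)$. Hence $\Delta w_{ij}=O(\mu|U|)$. The changes of the weights thus contribute $O(\mu H^{3/2})$ to $\Delta\psi$ and $\Delta V$, and may be ignored.

By equation 3.1 and lemma 1,

$$\Delta u_{ij}=-K_{ij}+R_{ij},\qquad R_{ij}=O(\varepsilon_{ij}|U|),\qquad E_tR_{ij}=O\bigl(\varepsilon_{ij}|U|(|U|+\varepsilon)\bigr).\tag{3.7}$$

Together with equation 3.6, this yields

$$\tfrac12w_{ji}\,\Delta(u_{ij}^2)\simeq w_{ji}\bigl(-K_{ij}u_{ij}+\tfrac12K_{ij}^2\bigr).\tag{3.8}$$

We next claim that

$$\Delta\theta_i+\sum_{j\ne i}w_{ij}\Delta\ell_{ij}\simeq\sum_{j\ne i}\bigl(w_{ij}K_{ji}u_{ij}-w_{ji}K_{ij}u_{ji}-w_{ij}K_{ij}K_{ji}\bigr).\tag{3.9}$$

When the ratios are bounded, $\varepsilon\asymp\mu$. Equations 3.1 and 3.7 then give $\Delta\theta_i\simeq-\sum_jK_{ij}u_{ji}$ and $\Delta\ell_{ij}\simeq K_{ij}u_{ji}+K_{ji}u_{ij}-K_{ij}K_{ji}$, and the claim follows.

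When $n=2$, taking determinants gives $\Delta\theta_1+\Delta\theta_2+\Delta\ell_{12}=\log(1-K_{12}K_{21})$. The left side of equation 3.9 is therefore exactly

$$w_{ji}\Delta\theta_i-w_{ij}\Delta\theta_j+w_{ij}\log(1-K_{12}K_{21}).$$

Now use $\Delta\theta_i=-K_{ij}u_{ji}+O(\varepsilon_{ij}^2|U|^2)$ and equation 3.6.

Combining equations 3.8 and 3.9, we find

$$\Delta\psi_i\simeq\sum_{j\ne i}\Bigl[\omega_{ij}\bigl(f_{ji}L_{ij}-f_{ij}L_{ji}\bigr)-w_{ij}K_{ij}K_{ji}-\tfrac12w_{ij}d_i^2K_{ji}^2+\tfrac12w_{ji}d_j^2K_{ij}^2\Bigr].$$

Every term is $O(\mu H^{1/2})$. By lemma 1, the first has mean $O(\mu|U|^{2+\kappa})$, because the two products $L_{ij}L_{ji}$ cancel. Since $w_{ij}\varepsilon_{ji}/k_i=w_{ji}\varepsilon_{ij}/k_j$, the mean of the other three is, up to $O(\mu\varepsilon|U|)$,

$$-\varepsilon_{ij}\varepsilon_{ji}\Bigl(w_{ij}h_ih_j+w_{ji}\frac{h_im_j}{2k_j}-w_{ij}\frac{h_jm_i}{2k_i}\Bigr)=-\eta^2h_ih_j\lambda_i^r\lambda_j^r\,c_{ij}.$$

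This proves equation 3.4.

Equation 3.8 gives the bound on $|\Delta V|$, and also

$$E_t\Delta V=-\sum_{i<j}\omega_{ij}\bigl(h_jk_iu_{ij}^2+2h_ih_ju_{ij}u_{ji}+h_ik_ju_{ji}^2\bigr)+O(\mu\varepsilon)+O(\mu H^{1+\kappa/2}).$$

Each quadratic form is positive definite by A2, and equation 3.5 follows. ∎

**Remark 1.** We can write $2c_{ij}=1+w_{ij}(1-\nu_i)-w_{ji}(1-\nu_j)$. The constant term expresses the loss of determinant caused by finite steps. The antisymmetric remainder is the holonomy, which only transfers gain between outputs. It vanishes when all $\nu_i=1$. Formally, integration by parts gives $\nu_i=1$ when $\varphi$ is proportional to the score function of $s_i$, so the holonomy measures a mismatch between the activation function and the sources.

## 4 Validity over Unbounded Times

Let $\Phi_\tau$ be the flow of equation 3.3, and let $\bar\theta(\tau)=\Phi_\tau\theta(0)$. We call this solution *regular* if it exists for all $\tau\ge0$ and has two properties.

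(a) We have $\exp\bigl(\frac{2r}{n}\sum_i\bar\theta_i(\tau)\bigr)\asymp(1+\tau)^{-1}$. If $n\ge3$, the differences $\bar\theta_i-\bar\theta_j$ are bounded.

(b) There are $\delta_0,M>0$ such that, whenever $\theta$ and $\theta'$ lie within $\delta_0$ of the same point of the solution, their orbits exist for all $\tau\ge0$ and $|\Phi_\tau\theta-\Phi_\tau\theta'|\le M|\theta-\theta'|$.

Section 5 verifies these properties in the cases we need.

Put $N(t)=t+\eta^{-2}$, and let $\bar\varepsilon(t)$ be the value of $\varepsilon$ at $\bar\theta(\eta^2t)$. For $0<\zeta<1/2$, define the deterministic, possibly infinite, time

$$t_\zeta=\inf\{t\in\mathbb N:\ \bar\varepsilon(t)>N(t)^{-\zeta}\}.$$

**Theorem 1.** *Assume A1 and A2, let $\bar\theta$ be regular, and fix $\delta>0$ and $0<\zeta<1/2$. With probability at least $1-\exp(-\eta^{-c})$,*

$$|\theta(t)-\bar\theta(\eta^2t)|\le\eta^c\quad\text{and}\quad|U(t)|\le\bar\varepsilon(t)^{1/2-\delta}\qquad\text{for all }t\le t_\zeta.$$

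**Proof.** We may assume $\delta\le\kappa/12$. Let $\rho_t=\bar\varepsilon(t)^{1/2-\delta}$. Let $S$ be the minimum of $t_\zeta$ and the first time at which $|U|>\rho_t$ or $|\theta-\bar\theta|>1$.

By property (a), at all points within distance 2 of $\bar\theta(\eta^2t)$,

$$\varepsilon\asymp\bar\varepsilon,\qquad \varepsilon\mu\asymp N^{-1},\qquad \eta^2(|b|+|\nabla b|)\le CN^{-1}.\tag{4.1}$$

For $t<S$ we also have $\bar\varepsilon\le N^{-\zeta}$ and $H\le C\rho_t^2$, so lemma 2 applies.

*Step 1: the crosstalk.* We use an exponential drift argument of the kind given by Hajek (1982). Fix $q$ with $\max_{i\neq j} d_id_j<q<1$. Let $X(t)=\pm u_{ij}(t)/(d_i\rho_t)$ for one choice of indices and sign.

By equation 4.1, $|\Delta\log\rho_t|\le C\varepsilon\varepsilon_{ij}$. For $t<S$, equation 3.7 and lemma 1 show that $|\Delta X|\le C\varepsilon_{ij}/\rho_t$. When $X\ge q$, they also give

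$$E_t\Delta X\le-\varepsilon_{ij}\bigl[k_i(q-d_id_j)-C(\rho_t^\kappa+\varepsilon)\bigr]\le-c\varepsilon_{ij}.$$

By Hoeffding's lemma, we then have $E_te^{\alpha\Delta X}\le1$ whenever $0\le\alpha\le c\rho_t^2/\varepsilon_{ij}$. The choice $\alpha=c'N(t')^{2\delta\zeta}$, with $c'$ small, is admissible for all $t'\le t<S$.

We have $X(0)<q$, and the increments of $X$ are small. To exceed 1, the process must enter $[q,(1+q)/2]$ at some time $t'$ and then remain at least $q$ until it exceeds 1. For fixed $t'$, the supermartingale inequality bounds the probability of this by $e^{-\alpha(1-q)/2}$. Summing over $t'$, the indices, and the signs gives

$$\Pr\bigl(|U(t)|>\rho_t\text{ for some }t\le S\bigr)\le C\sum_{t'\ge0}e^{-cN(t')^{2\delta\zeta}}.\tag{4.2}$$

*Step 2: the gains.* For $t<S$, lemma 2 gives $\Delta\psi=\eta^2b(\psi)+e_t+\Delta Y$, where $Y$ is a martingale stopped at $S$. Since $(1/2-\delta)(2+\kappa)\ge1+\kappa/4$,

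$$|e_t|\le C\mu\rho_t^{2+\kappa}+C\rho_t^2N^{-1}\le CN^{-1-\kappa\zeta/4},\qquad|\Delta Y|^2\le C\mu^2\rho_t^2\le CN^{-1-\zeta/2}.$$

Divide time into blocks at $t_l=(2^l-1)\lceil\eta^{-2}\rceil$, and let $N_l=2^l\eta^{-2}$. Both the length of block $l$ and the values of $N$ on it are comparable to $N_l$. Put $\beta=\kappa\zeta/8$. The maximal Azuma inequality gives

$$\Pr\Bigl(\max_{t_l\le t\le t_{l+1}}|Y(t)-Y(t_l)|>N_l^{-\beta}\Bigr)\le C\exp\bigl(-cN_l^{\zeta/4}\bigr).\tag{4.3}$$

The events in equations 4.2 and 4.3 have total probability at most $\exp(-\eta^{-c})$. Exclude them.

If $\psi(t_l)$ is sufficiently close to $\bar\theta(\eta^2t_l)$, property (b) keeps its orbit within distance 1 of $\bar\theta$. On block $l$, the field $\eta^2b$ has Lipschitz constant $O(N_l^{-1})$, and one Euler step differs from the flow by $O(N_l^{-2})$. The discrete Gronwall inequality gives

$$\bigl|\psi(t)-\Phi_{\eta^2(t-t_l)}\psi(t_l)\bigr|\le CN_l^{-\beta}\tag{4.4}$$

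for $t_l\le t\le\min(t_{l+1},S)$.

By property (b), the later flow magnifies the error made in each block by at most $M$. These errors form a geometric series. Telescoping therefore extends equation 4.4, with a larger constant, to all $t_l\le t\le S$. Taking $l=0$ and using $\psi(0)-\theta(0)=O(\eta)$, we get $|\psi(t)-\bar\theta(\eta^2t)|\le C\eta^{2\beta}$. By induction on the blocks, this also supplies the closeness assumed above.

Finally, $\theta-\psi=O(\rho_t^2)$, so $|\theta-\bar\theta|\le\eta^c$ up to and including time $S$. Hence $S=t_\zeta$. ∎

## 5 Stability Analysis

### 5.1 Two Sources

Write $w=w_{12}$, and set

$$Q(w)=\gamma_1w-\gamma_2(1-w),\qquad \vartheta=\log\frac{w}{1-w},\qquad P=h_1h_2e^{r(\theta_1+\theta_2)}.$$

Equation 3.3 gives $dP/d\tau=-rP^2$. Thus $P=P(0)e^{-\sigma}$, where $\sigma=\log(1+rP(0)\tau)$. In this clock,

$$\frac{d\theta_1}{d\sigma}=-\frac{c_{12}}r,\qquad \frac{d\theta_2}{d\sigma}=-\frac{1-c_{12}}r,\qquad \frac{d\vartheta}{d\sigma}=Q(w).\tag{5.1}$$

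The last equation is the replicator equation $dw/d\sigma=w(1-w)Q(w)$. If both $\gamma_i$ are positive, it has a repelling point at $w=\gamma_2/(\gamma_1+\gamma_2)$. We exclude this one initial gain ratio. The solution then converges to a limit $w_\infty$, given as follows.

- If $\gamma_1=\gamma_2=0$, then $w_\infty=w(0)$. For $r=4$, this value is $1/2$.
- If both $\gamma_i$ are negative, then $w_\infty=\gamma_2/(\gamma_1+\gamma_2)$.
- Otherwise, $w_\infty$ is 1 or 0 according as $Q(w(0))$ is positive or negative.

Let $c_\infty$ be the value of $c_{12}$ at $w_\infty$, and put

$$\Gamma=|Q(w_\infty)|.$$

Thus $\Gamma$ is $\gamma_1$ if $w_\infty=1$, is $\gamma_2$ if $w_\infty=0$, and is zero otherwise. Let $T_\rho$ be the first time at which $|U|>\rho$.

**Theorem 2.** *Let $n=2$, assume A1 and A2, and suppose that $w(0)$ is not the repelling point.*

*(i) Suppose $\Gamma<1$, and fix $\delta>0$. With probability at least $1-\exp(-\eta^{-c})$, as $t\to\infty$ with $\eta$ fixed,*

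$$|U(t)|=O\bigl(t^{-(1-\Gamma)/4+\delta}\bigr),\qquad\lambda_1(t)=t^{-c_\infty/r+o(1)},\qquad\lambda_2(t)=t^{-(1-c_\infty)/r+o(1)}.$$

*(ii) Suppose $\Gamma>1$. There is $\rho_*>0$, depending only on $r$ and the source distributions, such that for every fixed $\rho\in(0,\rho_*]$,*

$$\frac{\log T_\rho}{\log(1/\eta)}\longrightarrow\frac{2\Gamma}{\Gamma-1}\qquad\text{in probability as }\eta\to0.$$

For part (ii), we must follow the algorithm after theorem 1 has ceased to apply. Put $\Pi=\eta^2P=h_1h_2\varepsilon\mu$.

**Lemma 3.** *Let $n=2$ and $\gamma_1>1$. There are positive constants $\rho_*,\vartheta_0,p,C$, depending only on $r$ and the source distributions, with the following property. Start from any state with $|U|\le\rho_*$ and $\vartheta\ge\vartheta_0$. Let $T=T_{\rho_*}$, and let $T'$ be the first time at which $\vartheta<\vartheta_0$. Then, in terms of the initial state,*

$$\Pr(T'<T)\le Ce^{-p\vartheta},\qquad E\min(T,T')\le C\bigl(1+\varepsilon^{-p}\,\Pi^{-1}\bigr).$$

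**Proof.** Choose $\vartheta_0$ so that $\vartheta\ge\vartheta_0$ implies $\varepsilon=\varepsilon_{12}$ and $Q\ge(1+\gamma_1)/2$.

The quantities $\vartheta$, $\log\Pi$, and $\log\varepsilon_{12}=\frac12(\vartheta+\log\Pi)+\text{const}$ are affine functions of $\theta$. Their derivatives along $\eta^2b$ are $r\Pi Q$, $-r\Pi$, and $r\Pi(Q-1)/2$. Write equation 3.5 as $E_t\Delta V\le-c\mu H+C_1\Pi$. For $p$ large, both affine functions

$$J_1=-p\vartheta,\qquad J_2=-p\log\varepsilon_{12}-\log\Pi$$

have derivative at most $-(C_1+1)\Pi$ along $\eta^2b$ in the region $\vartheta\geq\vartheta_0$. Define $Z_a=\exp(J_a(\psi)+V)$ for $a=1,2$. In this region, and before time $T$, we have $Z_1\asymp e^{-p\vartheta}$ and $Z_2\asymp\varepsilon^{-p}\Pi^{-1}$.

Consider a step with $t<\min(T,T')$. Suppose first that $\varepsilon\le\varepsilon_0$, where $\varepsilon_0<1$ is a small constant, and require $\rho_*^2\le\varepsilon_0$. By lemma 2,

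$$E_t\Delta\log Z_a\le-\Pi-c\mu H+C\mu H^{1+\kappa/2},\qquad(\Delta\log Z_a)^2\le C\mu H^2.$$

We use $e^x\le1+x+x^2$ for small $x$. If $\varepsilon_0$ is small enough, we obtain

$$E_tZ_a(t+1)\le(1-\Pi)Z_a(t).\tag{5.2}$$

Moreover, $\Pi Z_2\ge c\varepsilon^{-p}\ge c$ in this case.

Suppose next that $\varepsilon>\varepsilon_0$. Equation 3.1 implies the exact identity

$$K_{ij}\bigl(1-u_{ij}(t+1)u_{ji}(t)\bigr)=u_{ij}(t)-u_{ij}(t+1).$$

On the event $T>t+1$, both $K_{12}$ and $K_{21}$ are therefore $O(\rho_*)$. On this event, then, $\Delta\log Z_a=O(\rho_*^2)$ and $|f_{12}|\le C\rho_*/\varepsilon_0$.

But $f_{12}$ is bounded and has second moment close to $m_1>0$. Hence $\Pr(|f_{12}|>c_1)\ge p_0$ for some constants $c_1,p_0>0$, conditionally on the past. Choose $\rho_*$ so small that $C\rho_*/\varepsilon_0<c_1$ and $(1-p_0)e^{C\rho_*^2}\le1-p_0/2$. Then

$$E_t\bigl[Z(t+1)\mathbf 1_{T>t+1}\bigr]\le(1-p_0/2)Z(t)\qquad\text{for }Z=Z_1\text{ and for }Z=1+Z_2.\tag{5.3}$$

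By equations 5.2 and 5.3, $Z_1\mathbf 1_{T>t}$ is a supermartingale up to time $\min(T,T')$. At that time it is at least $ce^{-p\vartheta_0}$ if $T'<T$. This gives the first bound. The nonnegative process $(1+Z_2)\mathbf 1_{T>t}$ decreases in conditional mean by at least a constant at each step before that time. This gives the second. ∎

**Proof of Theorem 2.** We first check regularity. Property (a) follows from $P=P(0)/(1+rP(0)\tau)$.

For property (b), let $\xi=\theta_2-\theta_1$. By equation 5.1, $d\xi/d\sigma=g(\xi)$, where $g=(2c_{12}-1)/r$ is bounded and

$$g'(\xi)=(\gamma_1+\gamma_2)\,w(1-w).$$

The sum $\theta_1+\theta_2$ decreases by $\sigma/r$, and at fixed $\tau$ the clock $\sigma$ has bounded derivatives with respect to the initial point. It thus suffices to bound the derivative of the flow of $g$ in a uniform neighborhood of the trajectory.

If $\gamma_1+\gamma_2\le0$, that derivative is at most 1. Otherwise $g$ is increasing, and its only possible zero is the repelling point. Then $|g|$ is positive and nondecreasing along the trajectory. Since $g$ is Lipschitz, $|g|$ is bounded below in a uniform neighborhood. The derivative of the flow at a point $\xi_0$ of that neighborhood is $g(\xi(\sigma))/g(\xi_0)$, which is bounded. Hence $\bar\theta$ is regular.

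Since $\varepsilon\asymp\eta\sqrt P\,e^{|\vartheta|/2}$, equation 5.1 yields

$$\bar\varepsilon=\eta\,(1+\tau)^{\chi+o(1)}\quad\text{as }\tau\to\infty,\qquad \chi=\frac{\Gamma-1}2.\tag{5.4}$$

In case (i), choose $0<\zeta<-\chi$. For small $\eta$ we have $\bar\varepsilon\le C\eta(1+\tau)^{-\zeta}\le N^{-\zeta}$ at all times, so $t_\zeta=\infty$. The assertions follow from theorem 1 and equations 5.1 and 5.4.

In case (ii), we may assume by symmetry that $w_\infty=1$ and $\Gamma=\gamma_1$. Equation 5.4 gives

$$t_\zeta=\eta^{-2-(1-2\zeta)/(\chi+\zeta)+o(1)}\qquad\text{as }\eta\to0.$$

By theorem 1, the following hold with probability tending to one. The crosstalk is $o(1)$ up to time $t_\zeta$, so $T_\rho>t_\zeta$. At time $t_\zeta$, we have $\varepsilon\asymp t_\zeta^{-\zeta}$ and $\Pi\asymp t_\zeta^{-1}$, and $\vartheta$ tends to infinity as $\eta\to0$.

Apply lemma 3 from this state. With Markov's inequality, it shows that

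$$T_\rho\le T_{\rho_*}\le t_\zeta+t_\zeta^{\,1+(p+1)\zeta}$$

with probability tending to one. As $\zeta\to0$, the exponents in the lower and upper bounds both tend to $2+1/\chi=2\Gamma/(\Gamma-1)$. ∎

**Corollary.** *Under the hypotheses of theorem 2, case (i) always holds when $2<r\le4$. For $r=1$, let $p_1$ be the density of $s_1$. If $2p_1(0)E|s_1|>3/2$ and $\lambda_1(0)/\lambda_2(0)$ is sufficiently small, then case (ii) holds.*

**Proof.** In the first case, $\gamma_i\le(4-r)/r<1$. In the second, $m_1=1$ and $k_1=2p_1(0)$, so $\nu_1<2/3$ and $\gamma_1>1$. A small gain ratio makes $Q(w(0))$ positive. ∎

### 5.2 Three or More Sources

**Theorem 3.** *Let $n\ge3$, assume A1 and A2, and suppose that*

$$\gamma_i+\gamma_j\le0\quad\text{and}\quad\inf_\theta c_{ij}(\theta)>\frac1n\qquad\text{for all }i\ne j.\tag{5.5}$$

*There are positive numbers $\lambda_i^*$, depending only on $r$ and the source distributions, with the following property. For any fixed initial gains and any $\delta>0$, with probability at least $1-\exp(-\eta^{-c})$, as $t\to\infty$,*

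$$|U(t)|=O(t^{-1/4+\delta}),\qquad(\eta^2t)^{1/(2r)}\lambda_i(t)\to\lambda_i^*,\qquad\sqrt t\,\varepsilon_{ij}(t)\to(\lambda_i^*)^{r-2}(\lambda_j^*)^2.$$

For the cubic activation, condition 5.5 is exactly $\max|\nu_i-\nu_j|<2-4/n$. For $r<4$, it holds if $1\le\nu_i<2-2/n$ for all $i$.

**Proof.** Put $\sigma=\log(1+\tau)$ and $v_i=\theta_i+\sigma/(2r)$. Since $c_{ij}$ depends only on $\theta_j-\theta_i$, equation 3.3 becomes

$$\frac{dv_i}{d\sigma}=\frac1{2r}-\sum_{j\ne i}\pi_i\pi_j\,c_{ij}(v),\qquad\pi_i=h_ie^{rv_i}.\tag{5.6}$$

The derivatives of $\pi_i\pi_jc_{ij}$ with respect to $v_i$ and $v_j$ are $B_{ij}^-$ and $B_{ij}^+$, respectively, where

$$B^\pm_{ij}=r\pi_i\pi_j\Bigl(c_{ij}\pm\tfrac12w_{ij}w_{ji}(\gamma_i+\gamma_j)\Bigr).$$

Condition 5.5 gives $B^-_{ij}\ge|B^+_{ij}|$ and $B^-_{ij}+B^+_{ij}>0$. The Jacobian thus has a negative diagonal and is weakly diagonally dominant by rows. Consequently, the flows of equations 5.6 and 3.3 do not increase distances in the maximum norm.

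The Jacobian is also nonsingular. Suppose that $e$ is a null vector, normalized so that $e_i=|e|=1$ for some $i$. Row $i$ gives $\sum_{j\ne i}(B^-_{ij}+B^+_{ij}e_j)=0$. Every term is nonnegative, so every term vanishes, which forces $e_j=-1$ for all $j\ne i$. The same argument applied to $-e$ and one such $j$ gives $e_l=1$ for all $l\ne j$. This is impossible when $n\ge3$. By Gershgorin's theorem, all eigenvalues now have negative real part.

To find an equilibrium, replace $c_{ij}$ by $(1-\alpha)/2+\alpha c_{ij}$, with $0\le\alpha\le1$. The preceding properties persist, as do $c_{ij}+c_{ji}=1$ and a common lower bound $c_{ij}\ge c_0>1/n$. For $\alpha=0$, there is an equilibrium with all $\pi_i$ equal.

We claim that the equilibria for all $\alpha$ lie in one compact set. Suppose that $\pi_1\to\infty$, say, along a sequence of them. Then $\pi_j=O(1/\pi_1)$ for $j\ne1$, and the $j$th equation gives $\pi_1\pi_jc_{j1}\to1/(2r)$. The first equation now gives

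$$1=\lim\sum_{j\ne1}\frac{c_{1j}}{c_{j1}}\ge\frac{(n-1)c_0}{1-c_0}>1,$$

a contradiction. So the $\pi_i$ are bounded above, and the equations then bound them below. Compactness and the implicit function theorem yield an equilibrium $v^*$ at $\alpha=1$.

This equilibrium is asymptotically stable. Because the flow does not increase distances, all orbits exist for all $\sigma\ge0$, and the basin of $v^*$ is closed as well as open. Hence every orbit converges to $v^*$.

It follows that every solution of equation 3.3 is regular, with $\bar\varepsilon\asymp N^{-1/2}$. Theorem 1 applies with $t_\zeta=\infty$ and gives the bound on $U$. Equation 4.4, now valid for all $t\ge t_l$, gives

$$\limsup_{t\to\infty}\Bigl|\theta_i(t)+\frac1{2r}\log(\eta^2t)-v_i^*\Bigr|\le CN_l^{-\beta}$$

for every $l$. The theorem follows with $\lambda_i^*=e^{v_i^*}$. ∎

**Remark 2.** For identically distributed sources satisfying condition 5.5, the equilibrium is $\pi_i=(r(n-1))^{-1/2}$. Hence $\eta\,E_t[\varphi(y_i)y_i]\sim(r(n-1)t)^{-1/2}$ for every output. The algorithm ends up equalizing the very moments that the soft-constrained natural gradient rule prescribes, at a level that decays with time.

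**Remark 3.** The bound $2-4/n$ is sharp for the cubic gain equation. Let sources $2,\dots,n$ have the same distribution and equal gains, and write $\pi_i=h_i\lambda_i^4$. Then

$$\frac d{d\tau}\log\frac{\pi_1}{\pi_2}=\bigl(n(\nu_1-\nu_2)-2n+4\bigr)\pi_1\pi_2+2(n-2)\pi_2^2.$$

If $\nu_1-\nu_2\ge2-4/n$, then $\pi_1$ and $\pi_2$ cannot both be of order $\tau^{-1/2}$, since the right side would have a divergent integral.

## 6 Examples

The examples below are computed from the theorems. The stated behavior holds with probability tending to one as $\eta\to0$.

**6.1 Example 1.** For $\varphi(y)=y^3$, we have $k_i=3$, $\nu_i=E[s_i^6]/(3E[s_i^4])$, and $\Gamma=0$. Theorem 2 gives

$$\lambda_1(t)=t^{-(2+\nu_2-\nu_1)/16+o(1)},\qquad\lambda_2(t)=t^{-(2+\nu_1-\nu_2)/16+o(1)}.\tag{6.1}$$

A binary source has $\nu=1/3$, and a uniform source has $\nu=5/7$. When they are mixed, their gains decay with exponents $25/168$ and $17/168$. Any collection of three or more such sources satisfies condition 5.5, and then all the exponents equal $1/8$.

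**6.2 Example 2.** Keep the cubic activation, and let $s_1$ be binary. Let $s_2$ be symmetric, with $s_2^2=21$ with probability $1/401$ and $s_2^2=19/20$ otherwise. Its second, fourth, and sixth moments are $1$, $2$, and $479/20$.

Both sources have negative kurtosis, so this case is covered by the stability corollary of Amari et al. (2000). The crosstalk does tend to zero. However, $\nu_2=479/120$, and equation 6.1 gives $\lambda_2(t)=t^{199/1920+o(1)}$. The demixing matrix diverges, although the sources are stationary and their number is known.

**6.3 Example 3.** Let $\varphi(y)=\operatorname{sgn}y$. At each time, let each of two sources be uniform on $[-1,1]$ or on $[-L,L]$ with equal probability, and normalize the variance. The parameter $L>1$ measures intermittency. Direct calculation gives

$$\frac hk=\frac{3L}{1+L^2},\qquad\nu=\frac{8L}{(1+L)^2},\qquad\gamma=3(1-\nu).$$

Assumption A2 holds for all $L\ge3$, and its margin improves as $L$ grows. Starting from any unequal gains, there are three regimes.

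| Intermittency | Gains | Crosstalk |
|---|---|---|
| $3\le L<3+2\sqrt2$ | both decay with exponent $1/2$ | tends to zero |
| $3+2\sqrt2<L<5+2\sqrt6$ | decay with exponents $\nu/2$ and $1-\nu/2$ | tends to zero |
| $L>5+2\sqrt6$ | move apart | exceeds $\rho_*$ after $\eta^{-2\gamma/(\gamma-1)+o(1)}$ steps |

For $L=22$, the escape exponent is close to 4. In the last regime, holonomy drains the weaker output so quickly that its effective step size $\eta\lambda_{\rm strong}^2/\lambda_{\rm weak}$ grows. Thus the sources that are most stable by the classical criterion are the ones for which the escape occurs.

## 7 Conclusion

Leaving the scales unconstrained does not keep them at rest. Under A1 and A2, they obey an explicit equation that combines a loss of determinant with a holonomy transferring gain between outputs. For two sources, this equation determines, outside borderline cases, whether a constant step size anneals itself or drives the algorithm out of a fixed neighborhood of the solution. It also gives the exponents in both events. For more sources, condition 5.5 leads to a limiting step-size schedule that is independent of $\eta$. These effects need on the order of $\eta^{-2}$ steps to become visible, so they do not appear in the averaged dynamics.

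We have not treated the case $\Gamma=1$, the repelling initial ratio, the behavior after escape, or gains that move arbitrarily far apart when $n\ge3$. Temporally dependent sources and activation functions that are not homogeneous also remain open.
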